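# Lenient Regret of GP-UCB with Intersected Confidence Bounds: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether GP-UCB stops playing bad actions when its confidence bounds are intersected across time, a question left open by Cai, Gomes and Scarlett (2021). With finitely many bad actions, we show that the answer changes at information gain $\gamma_t\asymp t^{1/4}$. Up to this rate the lenient regret is finite with high probability, although at the critical rate it can be doubly exponential in $1/\Delta$, where $\Delta$ is the tolerance. Above this rate, a single bad action can be played $\Theta(\gamma_T/\Delta^2)$ times in $T$ rounds, while elimination has bounded lenient regret. The same obstruction arises for the Matérn-$\nu$ kernel. On $[0,1]^d$, with $\nu+d/2$ an integer and $d/2<\nu\le 3d/2$, we construct a function whose lenient regret is exponential in a power of $1/\Delta$ for arbitrarily small $\Delta$, whereas that of elimination is polynomial.

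## 1. Introduction

The lenient regret of a bandit algorithm ignores all actions within $\Delta$ of the optimum, so it can stay bounded as the horizon grows. For Gaussian process (GP) bandits, Cai et al. (2021) proved a horizon-free bound for an elimination algorithm. Their bound for GP-UCB (Srinivas et al., 2010) diverges, because the exploration parameter $\beta_t$ grows and revives discarded actions.

The obvious repair is to score each action by the smallest upper confidence bound that it has ever had. Appendix A of Cai et al. (2021) discusses this rule. It predicts that the lenient regret is either still unbounded or very hard to bound, and leaves the matter open.

We show that both bounded and unbounded lenient regret occur, and we locate the boundary. The mechanism is as follows. An action is retired only when its score falls below the optimal value $f^*$, but it stops being played as soon as its score falls below the highest score. Its own samples can therefore retire it only by crossing this margin in a single step. A bad action that is still competitive at time $t$ has about $\beta_t/\Delta^2$ samples, so its steps have size about $\Delta^2/\beta_t$. The margin can be as large as $\sqrt{\beta_t\gamma_t/t}$. When $\beta_t\asymp\gamma_t\asymp t^a$, the step is eventually too small exactly when $a>1/4$.

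### 1.1 Related Work

Lenient regret is due to Merlis and Mannor (2021). Takeno and Iwazaki (2026) bound it for Bayesian Thompson sampling, with a bound that grows with the horizon. Intersected confidence bounds are common in GP methods (Gotovos et al., 2013; Sui et al., 2015; Bogunovic et al., 2020), but we know of no earlier result deciding whether they make the lenient regret of GP-UCB finite. Two ideas below come from Appendix A of Cai et al. (2021): Proposition 1 realizes its scenario of scores stuck just above $f^*$, and Theorem 1 follows its suggestion of showing that such events are unlikely.

Horizon-free bounds for all $\Delta$ at once are known as uniform-PAC guarantees (Dann et al., 2017). The closest negative results are those of Liu et al. (2024) for finitely many arms. They show that UCB with a $\log t$ bonus plays bad arms forever, and that lil'UCB can return to a bad arm later than elimination does.

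Wang and Zhang (2023) and Xu (2026) lower bound the standard regret of ordinary GP-UCB. Algorithm-independent lower bounds are given by Scarlett et al. (2017) and Ma and Scarlett (2026). Bounds of the latter type cannot give our results, since elimination succeeds on our examples.

Our proofs use the information gain bound of Janz et al. (2026) and bump functions as in Bull (2011). They also use the screening effect (Stein, 2011), which we quantify by adapting an iterated cutoff argument from numerical homogenization (Målqvist and Peterseim, 2014; see also Schäfer et al., 2021).

## 2. Problem Setup

Let $k$ be a continuous kernel on a compact metric space $D$ with $k(x,x)\le1$, and let $\mathcal F_k(B)$ be the ball of radius $B$ in its RKHS. In round $t$, the algorithm plays $x_t$ and observes $y_t=f(x_t)+z_t$, where $f\in\mathcal F_k(B)$ and the $z_t$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$.

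Let $\mu_t$, $k_t$ and $\sigma_t^2$ be the GP posterior mean, covariance and variance with regularization $\lambda>0$. Let $I_t=\frac12\ln\det(\mathbf I+\lambda^{-1}\mathbf K_t)$, where $\mathbf K_t$ is the kernel matrix of $x_1,\dots,x_t$, and let $\gamma_t$ be the maximum of $I_t$ over all choices of these points.

The kernel and the parameters $B,\sigma,\lambda$ and $\delta,\delta'\in(0,1)$ are fixed throughout. Constants $c,C>0$ may depend on them and change from line to line. The notations $\Omega^*$ and $\Theta^*$ hide powers of $\ln(1/\Delta)$.

### 2.1 Lenient Regret

With $f^*=\max f$ and $r_t=f^*-f(x_t)$, we study
$$\widetilde R_T(\Delta)=\sum_{t=1}^T\mathbb 1\{r_t>\Delta\},\qquad T\le\infty .$$
An action is *bad* if its gap $f^*-f(x)$ exceeds $\Delta$. The hinge and large-gap regrets at tolerance $\Delta$ are at least $\Delta\widetilde R_T(2\Delta)$, so our lower bounds carry over to them.

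Our benchmark is Theorem 2 of Cai et al. (2021). It bounds the lenient regret of elimination by the largest $N$ with $N\le C\beta_N\gamma_N/\Delta^2$. Its proof applies to all $\Delta$ on one event of probability at least $1-\delta$. If $\gamma_t=O(t^a)$ with $a<1/2$, it gives
$$\widetilde R_\infty(\Delta)=O\big(\Delta^{-2-\frac{4a}{1-2a}}\big).\tag{1}$$

### 2.2 Intersected GP-UCB Algorithm

We use the exploration parameter of Cai et al. (2021),
$$b_t=\beta_t^{1/2}=B+\sigma\lambda^{-1/2}\sqrt{2(\gamma_{t-1}+\ln(1/\delta))}.$$
*Intersected GP-UCB* is the rule
$$U_t=\mu_{t-1}+b_t\sigma_{t-1},\qquad \overline U_t=\min_{s\le t}U_s,\qquad x_t\in\arg\max_{x\in D}\overline U_t(x).$$
We call $\overline U_t(x)$ the *score* of $x$, and $L_t=\max_x\overline U_t(x)$ the *level*.

Tie-breaking is *consistent* if an action whose score is unchanged after a play is played again. Any fixed priority order is consistent. Only Theorem 1 needs this property.

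Define $\langle g,g'\rangle_t=\langle g,g'\rangle_k+\lambda^{-1}\sum_{i\le t}g(x_i)g'(x_i)$, with norm $\|\cdot\|_t$.

**Lemma 1** (Abbasi-Yadkori, 2013)**.** *For any sampling rule, with probability at least $1-\delta$, it holds for all $t\ge0$ that*
$$\|\mu_t-f\|_t\le\|f\|_k+\sigma\lambda^{-1/2}\sqrt{2(I_t+\ln(1/\delta))}.$$

We denote this event by $\mathcal E$.

## 3. Lenient Regret Bounds

All results in this section concern intersected GP-UCB. Their proofs are in Appendix A.

### 3.1 Upper Bound for Finitely Many Bad Actions

**Theorem 1** (Finite Lenient Regret)**.** *Suppose that $\gamma_t=O(t^{1/4})$ and that tie-breaking is consistent. Fix $f\in\mathcal F_k(B)$ and $x$ with $f(x)<f^*$. Almost surely on $\mathcal E$, the action $x$ is played finitely often. In particular, if there are finitely many bad actions, then $\widetilde R_\infty(\Delta)<\infty$ with probability at least $1-\delta$.*

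**Specialization to finite domains.** On a finite domain we have $\gamma_t=O(\ln t)$, so intersecting gives finite lenient regret for every kernel.

### 3.2 Lower Bounds for General Kernels

Our first main lower bound shows that the exponent $1/4$ cannot be increased.

**Theorem 2** (Threshold at $t^{1/4}$)**.** *For every $a\in(0,\frac12)$, there are a domain and a kernel with $\gamma_t=\Theta(t^a)$ such that the following holds. For every sufficiently small $\Delta$, some $f\in\mathcal F_k(B)$ with exactly one suboptimal action satisfies, with probability at least $1-\delta-\delta'$:*

- *(i) if $a>\frac14$, then $\widetilde R_T(\Delta)=\Theta(T^a/\Delta^2)$ for all $T\ge\Delta^{-2/(1-2a)}$;*
- *(ii) if $a=\frac14$, then $\widetilde R_\infty(\Delta)\ge\exp(\exp(c\Delta^{-4}))$;*
- *(iii) if $a<\frac14$, then $\widetilde R_\infty(\Delta)=\Theta^*\big(\Delta^{-2-\frac{4a}{1-4a}}\big)$.*

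*The constants do not depend on $\Delta$ or $T$.*

**Comparison to GP-UCB and elimination.** Ordinary GP-UCB plays a given bad action $O(\beta_T/\Delta^2)$ times, so in case (i) intersecting does not improve on that bound. In case (ii), the lenient regret is finite by Theorem 1, but doubly exponential. In case (iii) it is polynomial, with an exponent that always exceeds the one in (1).

The assumption of finitely many bad actions is also needed.

**Proposition 1** (Infinitely Many Bad Actions)**.** *There are a countable compact domain, a kernel with $\gamma_t=O(\ln^2t)$, and $f\in\mathcal F_k(B)$ such that, with probability at least $1-\delta-\delta'$, we have $\widetilde R_\infty(\Delta)=\infty$ for all $\Delta<B/2$.*

### 3.3 Lower Bounds for the Matérn Kernel

The preceding kernels were built for the purpose. We now turn to the Matérn-$\nu$ kernel with any length-scale and $\nu>d/2$. Here $a=d/(2\nu+d)$, so $a=1/4$ corresponds to $\nu=3d/2$, and (1) reads $O(\Delta^{-2-\frac{4d}{2\nu-d}})$.

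**Theorem 3** (Matérn Kernel on the Cube)**.** *Let $D=[0,1]^d$ and $\nu>d/2$, and suppose that $q=\nu+d/2$ is an integer. There is $f\in\mathcal F_k(B)$ such that, with probability at least $1-\delta$, there are arbitrarily small $\Delta$ satisfying:*

- *(i) $\widetilde R_\infty(\Delta)\ge\exp(c\Delta^{-1/(4q)})$, if $\nu\le3d/2$;*
- *(ii) $\widetilde R_\infty(\Delta)\ge\Omega^*\big(\Delta^{-2-\frac{4d}{2\nu-3d}}\big)$, if $\nu>3d/2$.*

*Moreover, if $\nu\le 3d/2$, there is $f\in\mathcal F_k(B)$ such that, for every $p>0$,*
$$\limsup_{\Delta\to0}\ \mathbb P\big[\widetilde R_\infty(\Delta)>\Delta^{-p}\big]\ge1-\delta.\tag{2}$$

The tolerances in (i) and (ii) may be random. Statement (2) excludes polynomial bounds even for a tolerance fixed in advance.

**Specialization to common smoothness values.**

| $(\nu,d)$ | Elimination, upper bound | Intersected GP-UCB, lower bound |
|---|---|---|
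| $(3/2,\,1)$ | $\Delta^{-4}$ | $\exp(c\Delta^{-1/8})$ |
| $(5/2,\,3)$ | $\Delta^{-8}$ | $\exp(c\Delta^{-1/16})$ |
| $(5/2,\,1)$ | $\Delta^{-3}$ | $\Delta^{-4}$, up to logarithms |

Adding one point to the cube can make the lenient regret infinite at a fixed tolerance, with no integrality assumption.

**Theorem 4** (Matérn Kernel with an Isolated Action)**.** *Let $d/2<\nu\le d$ and $D=[0,1]^d\cup\{x_0\}$, where $x_0\in\mathbb R^d\setminus[0,1]^d$. For every sufficiently small $\Delta$, some $f\in\mathcal F_k(B)$ has $\widetilde R_\infty(\Delta)=\infty$ with probability at least $1-\delta-\delta'$.*

**Discussion.** We do not determine whether the lenient regret at a fixed tolerance is finite on the cube itself, either for the Matérn kernel or for the squared exponential kernel. Theorem 3 needs integer $q$ because its proof uses locality of the RKHS inner product. Our lower bounds concern the theoretical choice of $\beta_t$, not the smaller values often used in practice.

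## 4. Conclusion

We have shown that intersecting confidence bounds does not give GP-UCB the lenient regret guarantee of elimination. With finitely many bad actions, it ensures finite lenient regret when $\gamma_t=O(t^{1/4})$, and the exponent $1/4$ is sharp. Its cost relative to elimination can be polynomial below this threshold, doubly exponential at it, and unbounded above it.

# Supplementary Material

## A. Proofs of Main Results

### A.1 Auxiliary Results

The reproducing kernel of $\langle\cdot,\cdot\rangle_t$ is $k_t$, and $\mu_t$ solves the ridge normal equations. Thus,
$$\sigma_t(x)=\max\{g(x):\|g\|_t\le1\},\qquad \langle\mu_t,g\rangle_t=\lambda^{-1}\sum_{i\le t}y_ig(x_i).\tag{3}$$
We also use three standard facts:

- An action played $n$ times has posterior variance at most $\lambda/n$.
- Information gain is subadditive over groups of samples and over sums of kernels.
- Over any $N$ rounds, $\sum\sigma_{t-1}^2(x_t)\le C\gamma_N$ (Cai et al., 2021, Lemma 2).

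**Lemma 2** (Basic Properties)**.** *On $\mathcal E$, with $N=\widetilde R_T(\Delta)$, we have*
$$0\le L_t-f^*\le Cb_t\sqrt{\gamma_t/t},\qquad r_t\le2b_t\sigma_{t-1}(x_t),\qquad N\le C\beta_T\gamma_N/\Delta^2.\tag{4}$$
*If in addition $\|f\|_k\le B/2$, then*
$$U_t-f\ge (B/2)\,\sigma_{t-1}.\tag{5}$$
*Finally, let $w_t=\sigma_t^2(x_t)/\lambda$. Whether or not $\mathcal E$ holds, $w_t$ and $U_{t+1}(x_t)-w_tz_t$ are determined before $z_t$ is drawn, and*
$$U_{t+1}(x_t)\ge(1-w_t)L_t+w_ty_t.\tag{6}$$

*Proof.* Lemma 1 and (3) give $(B-\|f\|_k)\sigma_{t-1}\le U_t-f\le2b_t\sigma_{t-1}$, which implies (5). It also implies that for $s\le t$,
$$f^*\le L_t\le L_s\le U_s(x_s)\le f(x_s)+2b_s\sigma_{s-1}(x_s).$$
Together with the bound on sums of variances, this yields (4).

For (6), the update at $x_t$ is $\mu_t=(1-w_t)\mu_{t-1}+w_ty_t$ and $\sigma_t^2=(1-w_t)\sigma_{t-1}^2$. Now use $\sqrt{1-w_t}\ge1-w_t$, $b_{t+1}\ge b_t$, and $U_t(x_t)\ge L_t$. ∎

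**Lemma 3** (Slack in the Confidence Bounds)**.** *Let $\|f\|_k\le B/2$ and $\gamma_t\to\infty$. Let $D'\subseteq D$ be such that $k$ vanishes between $D'$ and $D\setminus D'$. Suppose that on $\mathcal E$, for all $t$ beyond a deterministic $t_0$, the samples taken in $D'$ by time $t$ have information gain at most $\gamma_t/5$. Then*
$$U_t(x)-f(x)\ge\kappa\, b_t\sigma_{t-1}(x)\qquad\text{for all }t\text{ and all }x\in D'.\tag{7}$$
*This holds on $\mathcal E$ if $D'=D$, and otherwise on $\mathcal E$ minus an event of probability at most $\delta'/3$. The constant $\kappa>0$ depends only on $t_0$, the fixed numerical parameters, and upper and lower bounds on $(\gamma_t)$.*

*Proof.* The posterior on $D'$ involves only samples in $D'$. If $D'\ne D$, apply Lemma 1 with confidence parameter $\delta'/3$ after setting $k$ and $f$ to zero off $D'$. If $D'=D$, use $\mathcal E$ itself. Since $\sqrt{1/5}<1/2$, we get $|\mu_{t-1}-f|\le\frac12b_t\sigma_{t-1}$ on $D'$ after a deterministic time. Earlier rounds are covered by (5). ∎

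### A.2 Bounding the Number of Plays of a Fixed Action (Theorem 1)

In this subsection, constants may depend on the gap of $x$. Let $G$ be the event that $\mathcal E$ holds and $x$ is played infinitely often, and let $\mathcal H_t$ be the history up to the choice of $x_t$. We show that
$$\mathbb P[G\mid\mathcal H_t]\le1-c\quad\text{whenever }x_t=x.\tag{8}$$
By Lévy's zero–one law, $\mathbb P[G\mid\mathcal H_t]\to1$ almost surely on $G$. Hence (8) forces $\mathbb P[G]=0$.

Condition on $\mathcal H_t$ with $x_t=x$, and put $L=L_t$. We may assume that $L\ge f^*$ and $\sigma_{t-1}(x)>0$, since otherwise $\mathcal E$ fails.

**A random walk.** Suppose hypothetically that $x$ is played in every later round. Set
$$n_j=\lambda/\sigma_{t-1}^2(x)+j\ge\lambda,\qquad Y_j=n_j\big(U_{t+j}(x)-L\big).$$
Then $Y_0\ge0$, and the posterior update gives $Y_{j+1}=Y_j+z_{t+j}+\theta_j$, where
$$\theta_j=\sqrt\lambda\big(b_{t+j+1}\sqrt{n_{j+1}}-b_{t+j}\sqrt{n_j}\big)-(L-f(x)).$$
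The $\theta_j$ are determined by $\mathcal H_t$, and $0<L-f(x)\le b_1+B$. Let $\tau=\min\{j:Y_j<0\}$. By consistency, the algorithm does play $x$ at level $L$ in round $t+j$ for every $j<\tau$.

Let $J$ be the first $j$ for which such a play would violate one of the first two bounds in (4). This index is finite and determined by $\mathcal H_t$, and $\tau>J$ implies that $\mathcal E$ fails. For $j<J$, these bounds give
$$n_{j+2}\le C\beta_{t+j},\qquad n_{j+2}(L-f^*)\le C\beta_{t+j}^{3/2}\sqrt{\gamma_{t+j}/(t+j)}\le A\tag{9}$$
for a constant $A$, where the last step uses $\gamma_t=O(t^{1/4})$. On the event $S=\{2\le\tau\le J+1,\ Y_\tau<-A\}$, we therefore have $U_{t+\tau}(x)<f^*$. Thus $S$ is disjoint from $G$.

**Bounding the drift.** The increments of $\gamma_s$ are bounded, so those of $\beta_s$ are too. Fix a large constant $K$ exceeding the latter, and let $J_0$ be the first $j$ with $\beta_{t+j}\le Kn_j$. This inequality then persists for all $j\ge J_0$.

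For $j<J_0$, we have $\theta_j\ge c\sqrt K-C$. A union bound over the Gaussian partial sums gives $\mathbb P[\tau\le J_0]\le\frac12$ when $K$ is large.

If $J_0<J$, then for $J_0\le j\le J$, we have by (9) that
$$|\theta_j|\le C\Big(1+\frac{\sqrt{n_{j+1}}}{b_{t+j}}+\frac{b_{t+j}}{\sqrt{n_j}}\Big)\le C.$$

**Bounding the overshoot.** Fix $J_0\le j<J$, and condition on $\tau>j$ and $Y_j=y\ge0$. The probability that $\tau=j+1$ is at most $Ce^{-y^2/(3\sigma^2)}$. The probability that $Y_{j+1}\in[y/2,y/2+1]$ and $Y_{j+2}<-A$ is at least
$$c\,e^{-(y/2+C)^2/\sigma^2}\ge c\,e^{-y^2/(3\sigma^2)}.$$
The latter events are disjoint for different $j$ and lie in $S$. Summing over $j$ gives $\mathbb P[S]\ge c\,\mathbb P[J_0<\tau\le J]$. Since $\mathbb P[\tau>J_0]\ge\frac12$, one of $S$ and $\{\tau>J\}$ has probability at least $c$. This proves (8). ∎

### A.3 Bounding the Level for the Matérn Kernel

Let $k_\nu$ be the Matérn kernel with $\nu>d/2$, and put $a=d/(2\nu+d)<\frac12$ and $Q=[0,1]^d$. We work in its RKHS on $\mathbb R^d$, which is $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm.

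Let $n_t(x,h)$ count the samples up to time $t$ in the ball $\mathcal B(x,h)$. Testing (3) with a smooth bump of height one and radius $h\le1$ gives
$$\sigma_t^{-2}(x)\le Ch^{-2\nu}+\lambda^{-1}n_t(x,h).\tag{10}$$
For $X$ uniform on a fixed cube, $\mathbb E_X\,n_t(X,h)\le Cth^d$. Taking $h=t^{-1/(2\nu+d)}$, we obtain for every design that
$$\mathbb E_X\,\sigma_t^{-2}(X)\le Ct^{1-a}.\tag{11}$$

**Information gain.** Write $\gamma_t(S)$ for the maximum information gain on a set $S$. Janz et al. (2026, Corollary 7) prove that $\gamma_t(Q)\le C(t/\lambda)^a$ for all $t\ge1$ and $\lambda>0$, with $C$ independent of $\lambda$. By (11), maximum-variance sampling gains at least $ct^{a-1}$ in each of $t$ rounds. Hence $\gamma_t(Q)=\Theta(t^a)$.

For $\rho\le1$, comparing spectral densities at frequencies above and below one shows that
$$k_\nu(\rho\,\cdot,\rho\,\cdot)\preceq C\rho^{2\nu}k_\nu+C_\rho k_{\nu+1}.$$
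A cube of side $\rho$ therefore has information gain at most $C(\rho^{2\nu}t)^a+o(t^a)$. We fix a cube $Q'$ in the interior of $Q$, small enough that
$$\gamma_t(Q')\le\gamma_t(Q)/6\quad\text{for all large }t.\tag{12}$$

**Lemma 4** (Decay of the Level)**.** *Suppose that $\gamma_t=\Theta(t^a)$ and that $\mathcal E$ holds. Suppose that $f=f^*=0$ on a cube $P$ on which (7) and (10) hold. Then there is a constant $c_0>0$ such that, for all $t$,*
$$\epsilon_t\le L_t\le C\epsilon_t,\qquad\text{where }\epsilon_t=c_0t^{a-1/2}.\tag{13}$$

*Proof.* The upper bound follows from (4). For $X$ uniform on $P$, (11) and $a<\frac12$ give
$$\mathbb E_X\sum_{i\ge0:\,2^i\le2t}2^{-ia}\sigma_{2^i}^{-2}(X)\le Ct^{1-2a}.$$
Choose $x\in P$ at which the sum is at most its mean. For $s\le t$, take $2^i\in[s,2s)$. Then
$$\beta_s\sigma_{s-1}^2(x)\ge c\,2^{ia}\sigma_{2^i}^2(x)\ge ct^{2a-1}.$$
By (7), $\overline U_t(x)\ge c_0t^{a-1/2}$. ∎

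### A.4 Proof of the Threshold (Theorem 2)

Choose $\nu$ and $d$ with $a=d/(2\nu+d)$. Let $D$ be the disjoint union of $Q$, a separate copy of $Q'$, and a point $x_0$. Use $k_\nu$ within each cube, set $k(x_0,x_0)=1$, and let $k$ vanish between different pieces. Then $\gamma_t=\Theta(t^a)$. Let $f(x_0)=-2\Delta$ and $f=0$ elsewhere, so that $\|f\|_k=2\Delta\le B/2$.

By (12), Lemma 3 applies to $D'=Q'\cup\{x_0\}$. Thus (7) on $D'$ and (13) both hold on an event $\mathcal G\subseteq\mathcal E$ of probability at least $1-\delta-\delta'/3$. Note that $U_t(x_0)$ can decrease only when $x_0$ is played.

**The score of $x_0$ tracks the level.** Call a play of $x_0$ at time $t$ a *drop* if $U_{t+1}(x_0)\le L_t/2$, and a *collapse* if $U_{t+1}(x_0)\le L_t/4$.

On $\mathcal G$, a collapse implies $\kappa b_{t+1}\sigma_t(x_0)\le L_t+2\Delta$ by (7). Hence $w_t\le C(\epsilon_t+\Delta)^2t^{-a}$, and
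$$L_t/w_t\ge A_t:=c\min\{t^{1/2},\ t^{2a-1/2}\Delta^{-2}\}.\tag{14}$$
Let $H_t$ be the event that $x_t=x_0$ and that (13) and (14) hold at time $t$. This event is determined before $z_t$ is drawn.

Suppose that $A_t\ge2(b_1+B)$. On $H_t$, the variable $U_{t+1}(x_0)$ is conditionally Gaussian. By (6), its mean is at least $L_t-w_t(b_1+B)\ge L_t/2$, and its standard deviation is $\sigma w_t\le\sigma L_t/A_t$. The Gaussian distribution function satisfies $\Phi(-u-v)\le e^{-v^2/2}\Phi(-u)$ for $u,v\ge0$, so
$$\mathbb P[H_t,\text{ collapse at }t]\le e^{-A_t^2/(32\sigma^2)}\,\mathbb P[H_t,\text{ drop at }t].$$

After a drop at time $t$, every later play of $x_0$ occurs at level at most $L_t/2$. Since $H_t$ includes (13), each block $[2^i,2^{i+1})$ contains at most $C$ drops for which $H_t$ holds. Therefore, provided that $A_t\ge2(b_1+B)$ on $[2^{i_0},T]$,
$$\mathbb P\big[\mathcal G,\text{ a collapse in }[2^{i_0},T]\big]\le C\sum_{i\ge i_0,\ 2^i\le T}\Big(e^{-c2^i}+e^{-c2^{i(4a-1)}\Delta^{-4}}\Big).$$
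Take $i_0$ large and $c'$ small, and set
$$T_\Delta=\begin{cases}\infty,&a>1/4,\\ \exp(\exp(c'\Delta^{-4})),&a=1/4,\\ c'\Delta^{-4/(1-4a)},&a<1/4.\end{cases}$$
For small $\Delta$ and $T=T_\Delta$, the proviso holds and the probability is at most $\delta'/3$.

**Lower bounds.** Assume that $\mathcal G$ holds and no such collapse occurs. For $t\le2^{i_0}$ and small $\Delta$, (5) gives $U_t(x_0)\ge c$. Afterwards, $U_{t+1}(x_0)\ge\min\{U_t(x_0),\epsilon_t/4\}$. Thus $U_t(x_0)\ge c\epsilon_t$ for all $t\le T_\Delta$.

Let $T$ be finite with $\Delta^{-2/(1-2a)}\le T\le T_\Delta$. Some $s\le T$ has
$$U_s(x_0)\le L_T\le C\epsilon_T\le C\Delta.$$
Since $U_s(x_0)\ge c\epsilon_s$, this forces $s\ge cT$. By (7),
$$\frac{\lambda}{\lambda+\widetilde R_{s-1}(\Delta)}=\sigma_{s-1}^2(x_0)\le C\Delta^2T^{-a}.$$
Hence $\widetilde R_T(\Delta)\ge cT^a/\Delta^2$, which proves all three lower bounds.

**Upper bounds.** By (4), $x_0$ is played only when $\sigma_{t-1}(x_0)\ge\Delta/b_t$. Thus $\widetilde R_T(\Delta)\le CT^a/\Delta^2$ on $\mathcal E$, which completes (i).

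For (iii), let $T=\lceil(\Delta^{-2}\ln(1/\Delta))^{2/(1-4a)}\rceil$. It suffices to show that a play of $x_0$ after time $T$ is unlikely. On $\mathcal E$, such a play requires $\overline U_T(x_0)\in W:=[0,C\epsilon_T]$. There is then some $t<T$ with $U_{t+1}(x_0)\in W$ for which the event
$$H'_t=\{x_t=x_0,\ L_t\ge0,\ w_t\ge c\Delta^2T^{-a}\}$$
holds. This event is determined before $z_t$ is drawn.

On $H_t'$, measure $U_{t+1}(x_0)$ in units of its conditional standard deviation. The window $W$ has length $v=O(1/\ln(1/\Delta))$. If the conditional mean is $u$, then $W$ has conditional probability $\Phi(-u+v)-\Phi(-u)$. There are two cases:

- If $u>1+2\sqrt{\ln T}$, this probability is at most $T^{-2}$.
- Otherwise, the bound $(\ln\Phi)'(y)\le1+\max\{0,-y\}$ shows that it is at most $Cv\sqrt{\ln T}\,\Phi(-u)$.

Here $\Phi(-u)$ is the conditional probability that $U_{t+1}(x_0)<0$. The events $H'_t\cap\{U_{t+1}(x_0)<0\}$ are disjoint for different $t$. Summing over $t$, the probability that $\mathcal E$ holds and $x_0$ is played after $T$ is at most $T^{-1}+O((\ln(1/\Delta))^{-1/2})$. This is below $\delta'/3$ for small $\Delta$. ∎

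### A.5 An Example with Infinitely Many Bad Actions (Proposition 1)

Use the linear kernel on a Hilbert space with orthonormal basis $e_*,e_0,e_1,\dots$. Put $\rho=B/(2b_1)$. Let $D$ consist of $e_*$, $\rho e_0$, and the points
$$v_j=(\rho+\eta_j)\frac{e_0+2^{-j}e_j}{\sqrt{1+4^{-j}}},\qquad j\ge1,$$
where the numbers $\eta_j\in(0,\frac12]$ decrease to zero. Let $f=\frac B2\langle e_*,\cdot\rangle$. Then $f^*=B/2$ and $U_1(v_j)=f^*+b_1\eta_j\le b_1$.

Uniformly in $(\eta_j)$, we have $\frac12\ln(1+t/\lambda)\le\gamma_t\le C\ln^2(t+1)$, with the upper bound following from Hadamard's inequality. By (4), the set $D'=D\setminus\{e_*\}$ receives polylogarithmically many samples by time $t$, so their information gain is $O((\ln\ln t)^2)$. Lemma 3 gives (7) on $D'$, with $\kappa$ independent of $(\eta_j)$. We work on the event of that lemma.

Applying (5) at $e_*$ gives $L_t\ge f^*+c/\sqrt t$. Let $t_j=\lceil\exp(K4^j)\rceil$ with $K$ large, and choose $\eta_j$ with $b_1\eta_j<c/\sqrt{t_j}$. Then $v_j$ is not played up to time $t_j$, and $\rho e_0$ is never played.

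For $t\le t_1$, it follows that $U_t(v_i)\ge U_1(v_i)$. For $t_j<t\le t_{j+1}$ and $i>j$, test (3) with the vector $e_0-\sum_{l=1}^j2^le_l$, which is orthogonal to all actions played so far. This gives $\sigma_{t-1}(v_i)\ge c2^{-j}$. By (7), $U_t(v_i)\ge c\sqrt K\ge b_1$. Hence
$$\overline U_{t_i}(v_i)=U_1(v_i)>f^*\quad\text{for every }i.$$

Suppose that $D'$ is sampled finitely often. Then $\sigma_t$ is bounded away from zero on $D'$, so (7) gives $U_t\ge b_1$ on $D'$ from some time $t'$ onwards. Any $v_i$ with $t_i\ge t'$ then keeps the score $U_1(v_i)>f^*$ forever. This contradicts $L_t\to f^*$. ∎

### A.6 Bounding the Effect of Distant Samples

For the Matérn kernel, the score of an action can also be lowered by samples taken elsewhere. The next two lemmas control this effect.

**Lemma 5** (Stability of the Confidence Bound)**.** *Let $u>s$ and $\sigma_s(x)>0$. Suppose that $g$ vanishes at $x_{s+1},\dots,x_{u-1}$, and that $\|g-k_s(\cdot,x)\|_s\le\xi\sigma_s(x)$ with $\xi\le\frac14$. Then, on $\mathcal E$,*
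$$U_u(x)\ge U_{s+1}(x)-4\xi\, b_{s+1}\sigma_s(x).$$

*Proof.* We have $g(x)\ge(1-\xi)\sigma_s^2(x)$ and $\|g\|_{u-1}=\|g\|_s\le(1+\xi)\sigma_s(x)$. By (3), $\sigma_{u-1}(x)\ge(1-2\xi)\sigma_s(x)$.

Let $e=\mu_{u-1}-\mu_s$. The normal equations in (3) give $\langle e,g\rangle_s=0$, and Lemma 1 gives $\|e\|_s\le2b_u$. Hence
$$|e(x)|=|\langle e,k_s(\cdot,x)-g\rangle_s|\le2\xi b_u\sigma_s(x).$$
It follows that $U_u(x)\ge\mu_s(x)+(1-4\xi)b_u\sigma_s(x)$. Now use $b_u\ge b_{s+1}$. ∎

**Lemma 6** (Screening)**.** *Let $k=k_\nu$, with $q=\nu+d/2$ an integer. Suppose that $\sigma_s\le h^q$ on $\mathcal B=\mathcal B(x,R)$, where $0<h\le R\le1$. Then some $g$ vanishing outside $\mathcal B$ satisfies*
$$\|g-k_s(\cdot,x)\|_s\le e^{1-cR/h}\sigma_s(x).$$

*Proof.* The reciprocal of the spectral density is a polynomial, so
$$\langle g,g'\rangle_k=\sum_{j=0}^qc_j\int\nabla^jg\cdot\nabla^jg',\qquad c_j>0.$$
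In particular, functions with disjoint supports are orthogonal under $\langle\cdot,\cdot\rangle_s$.

By (3), every $g$ satisfies $\|g\|_{L^2(\mathcal B)}\le Ch^q\|g\|_s$. For $0\le j\le q$, the interpolation inequality (Adams and Fournier, 2003, Chapter 5), rescaled to $\mathcal B$, gives
$$\|\nabla^jg\|_{L^2(\mathcal B)}\le C\big(h^{q-j}\|\nabla^qg\|_{L^2(\mathcal B)}+h^{-j}\|g\|_{L^2(\mathcal B)}\big)\le Ch^{q-j}\|g\|_s.\tag{15}$$

Let $K$ be a large constant and $n=\lfloor R/(Kh)\rfloor$. For $1\le i\le n$, choose a smooth $\zeta_i$ that equals zero on $\mathcal B(x,(i-\frac12)Kh)$ and one outside $\mathcal B(x,iKh)$, with $|\nabla^l\zeta_i|\le C(Kh)^{-l}$ for $l\le q$. Put $g_0=k_s(\cdot,x)$ and $g_i=\zeta_ig_0=\zeta_ig_{i-1}$.

Since $g_{i-1}=g_0$ near the support of $\zeta_i$, locality and the reproducing property give
$$\langle g_{i-1},\zeta_i^2g_{i-1}\rangle_s=\langle g_0,\zeta_i^2g_0\rangle_s=\zeta_i^2(x)g_0(x)=0.$$
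Hence
$$\|g_i\|_s^2=\|\zeta_ig_{i-1}\|_s^2-\langle g_{i-1},\zeta_i^2g_{i-1}\rangle_s.$$
Expand the right-hand side by the Leibniz rule. The sample terms cancel, as do the terms with no derivative on $\zeta_i$. Each remaining term is an integral over $\mathcal B$, with $l\ge1$ derivatives on the factors $\zeta_i$ and with $j,j'\le q$ derivatives on the two factors $g_{i-1}$, where $l+j+j'\le2q$. By (15), its magnitude is at most
$$C(Kh)^{-l}h^{2q-j-j'}\|g_{i-1}\|_s^2\le CK^{-1}\|g_{i-1}\|_s^2.$$
For large $K$, we get $\|g_i\|_s\le e^{-1}\|g_{i-1}\|_s$. Take $g=g_0-g_n$. ∎

### A.7 Proofs of the Matérn Lower Bounds (Theorems 3 and 4)

Both proofs use a function with $\|f\|_k\le B/2$ and $f\le0$, such that $f=0$ on a cube $P\subset Q'$ and $f\le-c$ on $Q\setminus Q'$. We work on $\mathcal E$.

By (4), the set $Q\setminus Q'$ receives $O(t^{a/(1-a)})=o(t)$ samples by time $t$. An isolated point adds only $O(\ln t)$ to the information gain. By (12), $I_t\le\gamma_t/5$ after a deterministic time. Thus (7) holds on all of $D$, and (13) holds. In particular, $L_t\to0$.

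We first show that for all large $s$,
$$|z_s|\le\ln s\ \text{ and }\ r_s\le s^{a-1/4}/\ln s\quad\Longrightarrow\quad U_{s+1}(x_s)\ge\epsilon_s/2.\tag{16}$$
If the conclusion fails, then (7) gives
$$w_s\le C(\epsilon_s^2+r_s^2)s^{-a}\le C\epsilon_s/(\ln s)^2.$$
By (6), $U_{s+1}(x_s)\ge\epsilon_s(1-C/\ln s)$, which is a contradiction. Note also that almost surely $|z_s|\le\ln s$ for all large $s$.

**Proof of Theorem 3.**

*Step 1: The function.* Inside a closed cube in the interior of $Q'$, place a cube $P$ and balls $\mathcal B(p_j,3\rho_j)$ with $\rho_j=c2^{-j}$, all disjoint. Let $F_0\ge0$ be smooth and compactly supported, zero on that closed cube, and positive on $Q\setminus\operatorname{int}Q'$. Let $\psi$ be a smooth $[0,1]$-valued function that equals one on $\mathcal B(0,2)$ and is supported in $\mathcal B(0,3)$.

Put $\alpha_j=2^{-j!}$, and let $t_j\ge1/\alpha_j$ be integers to be chosen later. Define $f=-F^{2q}$, where
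$$F=F_0+\sum_{j\ge j_0}\Big[\alpha_j\,\psi\Big(\frac{\cdot-p_j}{\rho_j}\Big)-\Big(\alpha_j-\frac1{t_j}\Big)\psi\Big(\frac{3(\cdot-p_j)}{\rho_j}\Big)\Big].$$
The series converges in $C^q$. For small $F_0$ and large $j_0$, the function $F$ is $1$-Lipschitz, $0\le F\le1$, and $\|f\|_k\le B/2$.

On $V_j=\mathcal B(p_j,\rho_j)$, we have $1/t_j\le F\le\alpha_j$, with $F(p_j)=1/t_j$. On the shell $\mathcal B(p_j,2\rho_j)\setminus V_j$, we have $F=\alpha_j$. Thus each $V_j$ contains a nearly optimal point and is surrounded by worse actions.

*Step 2: Late plays with large gaps.* Let
$$\omega_t=\min\{1,t^{a-1/4}\}\,(\ln t)^{-4q}.$$
We claim that almost surely on $\mathcal E$, for every large $j$, some $t\ge t_j$ satisfies one of
$$\text{(a)}\ \ r_t\ge\alpha_j^{2q},\qquad\qquad\text{(b)}\ \ t_j^{-2q}\le r_t\le\alpha_j^{2q}\ \text{ and }\ r_t>\omega_t.$$

Suppose that (a) never occurs, so the shell is not sampled from time $t_j$ onwards. If $V_j$ were not sampled either, then (5) and (10) would give $U_u(p_j)\ge ct_j^{-1/2}-t_j^{-2q}>0$ for all $u$, contradicting $L_u\to0$. If $V_j$ is sampled infinitely often, then (b) occurs because $\omega_t\to0$.

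It remains to treat the case where $V_j$ has a last play $s\ge t_j$. Suppose that $r_s\le\omega_s$, and put $R=(\ln s)^{-2}\le\rho_j$. No later sample falls in $\mathcal B(x_s,R)$.

Since $F(x_s)\le R$, all gaps on this ball are at most $(2R)^{2q}$. All scores at time $s$ are at most $C\epsilon_s$. By (5) and the monotonicity of the variance, $\sigma_s\le CR^{2q}$ on the ball. Lemma 6 applies with $h=CR^2$, so Lemma 5 applies with $\xi=e^{1-c(\ln s)^2}$. Together with (16), this gives, for all $u>s$,
$$U_u(x_s)\ge\epsilon_s/2-4\xi b_{s+1}\ge\epsilon_s/4.$$
We also have $\overline U_s(x_s)=L_s\ge\epsilon_s$. The score of $x_s$ therefore never falls below $\epsilon_s/4$, contradicting $L_u\to0$. Hence $r_s>\omega_s$, and (b) holds.

*Step 3: One late play forces many bad plays.* We claim that for large $t$,
$$r_t\ge L_t\quad\Longrightarrow\quad\widetilde R_\infty(r_t/2)\ge ct^a/r_t^2.\tag{17}$$
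Since $L_u\to0<L_t$, some $u>t$ has $U_u(x_t)<L_t$. By (7), $\sigma_{u-1}^{-2}(x_t)\ge ct^a/r_t^2$.

Put $h=r_t^{1/(2q)}/(8q)$. Since $F$ is $1$-Lipschitz, every point of $\mathcal B(x_t,h)$ has gap greater than $r_t/2$. Moreover, $h^{-2\nu}\le Cr_t^{-2}$. By (10), $n_{u-1}(x_t,h)\ge(ct^a-C)/r_t^2$, which proves (17).

*Step 4: Parts (i) and (ii).* Choose $t_j$ so large that $\omega_{t_j}<\alpha_j^{2q}$. Step 2 then gives $r_t>\omega_t$ for infinitely many $t$. Since $\omega_t\ge L_t$ for large $t$, (17) applies at these times.

If these gaps $r_t$ do not tend to zero, then (17) shows that $\widetilde R_\infty(\Delta)=\infty$ for all small $\Delta$. Otherwise, take $\Delta=r_t/2$. The inequality $\omega_t<2\Delta$ gives
$$t\ge\exp\big((2\Delta)^{-1/(4q)}\big)\ \text{ if }a\ge\tfrac14,\qquad t\ge\Omega^*\big(\Delta^{-4/(1-4a)}\big)\ \text{ if }a<\tfrac14.$$
Substitute these bounds into (17), and note that $4a/(1-4a)=4d/(2\nu-3d)$.

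*Step 5: Statement (2).* Now let $a\ge\frac14$, and choose $t_j=1/\alpha_{j+1}=\alpha_j^{-(j+1)}$ and $\Delta_j=\alpha_j^{2q}/2$. Fix $p>0$ and an integer $K$. Suppose that $j$ is large and $\widetilde R_\infty(\Delta_j)\le\Delta_j^{-p}$.

Case (a) would give $r_t\ge L_t$, and then $\widetilde R_\infty(\Delta_j)\ge ct_j^a>\Delta_j^{-p}$ by (17). So (b) occurs, at a time with $\ln t>\alpha_j^{-1/2}$ and $r_t\ge2\Delta_{j+1}$. By (17), for $j<i\le j+K$,
$$\widetilde R_\infty(\Delta_i)\ge c\exp\big(a\alpha_j^{-1/2}\big)>\Delta_i^{-p}.$$
Thus, almost surely on $\mathcal E$, at most one of any $K$ consecutive large indices satisfies $\widetilde R_\infty(\Delta_i)\le\Delta_i^{-p}$. Averaging over these indices shows that the limit superior in (2) is at least $(1-\delta)(1-1/K)$. Let $K\to\infty$. ∎

**Proof of Theorem 4.** Take $F_0$ as above, small and vanishing at $x_0$. Let $\chi\ge0$ be a smooth bump with $\chi(x_0)=1$ that vanishes on $Q$, and set $f=-F_0-2\Delta\chi$. The constants in (7), (13) and (16) do not depend on $\Delta$. Fix a large $s_0$ such that, with probability at least $1-\delta'$, we have $|z_s|\le\ln s$ for all $s\ge s_0$. We work on the intersection of this event with $\mathcal E$.

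Suppose that $x_0$ is played only $n<\infty$ times. By (3), $\sigma_u^{-2}(x_0)\le\|\chi\|_k^2+n/\lambda$ for all $u$. Together with (5) and $L_u\to0$, this forces $n\ge c\Delta^{-2}$. For small $\Delta$, the last play of $x_0$ therefore occurs at a time $s\ge s_0$. Since $\nu\le d$ means $a\ge\frac13$, (16) applies and gives
$$W:=U_{s+1}(x_0)\ge\epsilon_s/2.$$

Let $v=\sigma_s^2(x_0)\le\lambda/n$. The function $v\chi$ vanishes at all later samples, and
$$\|v\chi-k_s(\cdot,x_0)\|_s^2=v^2\big(\|\chi\|_k^2+n/\lambda\big)-v\le v^2\|\chi\|_k^2.$$
Lemma 5 applies with $\xi=\|\chi\|_k\sqrt v\le C\Delta$. It gives $U_u(x_0)\ge W-Cb_{s+1}v$ for all $u>s$.

By (7), $b_{s+1}\sqrt v\le C(W+\Delta)$. There are two cases:

- If $W\ge\Delta$, then $b_{s+1}v\le C\Delta W$.
- If $W<\Delta$, then $b_{s+1}v\le C\Delta^2/b_{s+1}\le C\Delta^2W$, because $b_{s+1}\epsilon_s\ge cs^{(3a-1)/2}\ge c$.

For small $\Delta$, both cases give $U_u(x_0)\ge W/2\ge\epsilon_s/4$ for all $u>s$. Since $\overline U_s(x_0)=L_s\ge\epsilon_s$, this contradicts $L_u\to0$. Hence $x_0$, which has gap $2\Delta$, is played infinitely often. ∎
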